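\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}_p}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\g}{\bm{\gamma}}
\newcommand{\m}{\bm{\mu}}
\newcommand{\e}{\varepsilon}
\newcommand{\Sb}{\mathcal{S_B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\IF}{\mathrm{IF}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}

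\title{Slice weighted average regression from a single covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is known that least squares slopes computed within slices of the response lie in the dimension reduction space of a multiple-index model. This is the basis of slice weighted average regression. In this paper we prove the result by evaluating one scalar covariance in two ways. The proof uses the linear design condition for one vector per slice and does not use the constant conditional variance condition. It involves no standardization, matrix decomposition, auxiliary regression, minimization or convexity. We also give an exact identity for contaminated slopes, which shortens the derivation of the influence functions and asymptotic variance of the method.
\end{abstract}

\noindent\textbf{Keywords:} Dimension reduction, linear design condition, ordinary least squares, slicing, influence functions.

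\section{Introduction}

A regression with many predictors is much easier to study when the response depends on only a few linear combinations of them. Following \cite{Li91}, suppose that a response $Y\in\mathbb{R}$ and a predictor vector $\X\in\mathbb{R}^p$ satisfy
\begin{equation}\label{eq:model}
Y=f(\bbeta_1^\top\X,\dots,\bbeta_K^\top\X,\e),
\end{equation}
where $f$ is an unknown measurable function and $\e$ is independent of $\X$. We write $\B=[\bbeta_1,\dots,\bbeta_K]$ and $\U=\B^\top\X$. The target of estimation is the column space $\Sb$ of $\B$, called the \textit{effective dimension reduction} (e.d.r.) space. It is usually taken to be the central subspace \citep{Cook98}, although its minimality is not needed below.

Slice weighted average regression \citep[SWAR,][]{SWAR} fits ordinary least squares (OLS) within slices of $Y$ and forms a weighted sum of the outer products of the slopes. The main theorem on SWAR, Theorem 1 of that paper, states that the eigenvectors of this matrix with non-zero eigenvalues belong to $\Sb$. The same construction was studied earlier by \cite{KLV} as response-conditional least squares, and they already showed that no condition on the conditional variance is needed. Our contribution is a simpler proof. It starts from the comparison vector used by \cite{LiDuan} and shows directly that this vector equals the slope.

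Section \ref{sec:methods} recalls the conditions and the existing arguments. Section \ref{sec:swar} contains the complete proof of the main theorem. Section \ref{sec:if} treats the remaining theorems of \cite{SWAR}, on influence functions, with derivations in the Appendix. Section \ref{sec:discussion} compares the proofs.

\section{Dimension reduction by least squares}\label{sec:methods}

The following two conditions are assumed by \cite{SWAR}. The first is the linear design condition of \cite{Li91}, with its linear combination of the $\bbeta_k^\top\X$ written as $\bc^\top\X$.

\begin{condition}\label{LDC}
For each $\bb\in\mathbb{R}^p$ there are $a\in\mathbb{R}$ and $\bc\in\Sb$ such that $\E(\bb^\top\X\mid\U)=a+\bc^\top\X$.
\end{condition}

\begin{condition}\label{CCV}
The matrix $\Var(\X\mid\U)$ is non-random.
\end{condition}

\subsection{Ordinary least squares}

For $K=1$ and normal predictors, \cite{Brillinger} showed that the OLS slope is a multiple of $\bbeta_1$. \cite{Ruud83,Ruud86} obtained results of this kind from linear conditional expectations, the idea being that a fit restricted to the index also solves the unrestricted first-order conditions.

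\cite{LiDuan} gave an argument for general convex losses; see \cite{Cook98} for $K>1$. By the conditional Jensen inequality, replacing $\bb^\top\X$ by the function $a+\bc^\top\X$ of Condition \ref{LDC} cannot increase the risk. A unique minimizer must therefore have its slope in $\Sb$. Recent uses of this argument include \citet[Theorem 1]{PALS} and \citet[Theorem 1.3]{SK}.

\subsection{Least squares within slices}

In the normal linear model, proportionality of the OLS slope after selection on the response goes back to \cite{Goldberger}; see also \cite{CG}. For the model in \eqref{eq:model}, \cite{SWAR} take a formula for the slice covariance matrix from \cite{P07}, valid under Conditions \ref{LDC} and \ref{CCV}, and invert it by the Woodbury identity.

\citet[Proposition 3 and Lemma 4]{KLV} assume $\E(\X\mid\PP\X)=\PP\X$, where $\PP$ is the orthogonal projection onto $\Sb$. This is Condition \ref{LDC} for standardized predictors. They show that the slice covariance of $\X$ and $Y$ lies in $\Sb$, that the slice covariance matrix of $\X$ splits into two blocks, and that its pseudoinverse consequently preserves $\Sb$.

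The convexity argument also applies, with the loss $I(y\in S)(y-\theta)^2$ for a slice $S$, where $I$ denotes an indicator. This is the shortest earlier route known to us.

\section{Slice weighted average regression}\label{sec:swar}

A \textit{slice} is a Borel set $S$ with $\Pr(Y\in S)>0$. Let $\Cov_S$ denote covariance conditional on $Y\in S$ and let $\Si_S=\Cov_S(\X,\X)$. The slice slope is
\[
\bb_S=\Si_S^{-1}\Cov_S(\X,Y).
\]
As this definition requires, we consider slices for which these covariances exist and $\Si_S$ is invertible, hence positive definite.

\begin{lem}\label{lem:slope}
Under the model in \eqref{eq:model} and Condition \ref{LDC}, every slice slope belongs to $\Sb$.
\end{lem}

\begin{proof}
Apply Condition \ref{LDC} to $\bb=\bb_S$ and put $D=(\bb-\bc)^\top\X-a$. Since $\e$ is independent of $\X$, we have $\E(D\mid\U,\e)=\E(D\mid\U)=0$. Both $J=I(Y\in S)$ and $T=Y-\bc^\top\X$ are functions of $(\U,\e)$, so $\E(DJ)=\E(DJT)=0$. Using $\Cov_S(\X,Y)=\Si_S\bb$, we obtain
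\begin{equation}\label{eq:key}
0=\Cov_S(D,T)=(\bb-\bc)^\top\Si_S(\bb-\bc).
\end{equation}
Hence $\bb=\bc\in\Sb$.
\end{proof}

Given slices $S_1,\dots,S_H$ with slopes $\bb_1,\dots,\bb_H$ and any real weights $w_1,\dots,w_H$, the SWAR matrix is
\[
\R=\sum_{h=1}^H w_h\bb_h\bb_h^\top .
\]
The following is Theorem 1 of \cite{SWAR}, with Condition \ref{CCV} omitted.

\begin{thm}\label{thm:main}
Under the model in \eqref{eq:model} and Condition \ref{LDC}, every eigenvector of $\R$ with a non-zero eigenvalue belongs to $\Sb$.
\end{thm}

\begin{proof}
If $\R\g=\lambda\g$ with $\lambda\neq0$, then $\g=\lambda^{-1}\sum_h w_h(\bb_h^\top\g)\bb_h$, which is in $\Sb$ by Lemma \ref{lem:slope}.
\end{proof}

\begin{remark}
The proof uses Condition \ref{LDC} only at $\bb=\bb_S$. That instance is also necessary for the conclusion of Lemma \ref{lem:slope}, because if $\bb_S\in\Sb$ then it holds with $a=0$ and $\bc=\bb_S$.
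\end{remark}

\begin{remark}
The formulation of \cite{KLV} is covered too. If \eqref{eq:model} is replaced by conditional independence of $\X$ and $Y$ given $\U$, condition on $(\U,Y)$ in place of $(\U,\e)$. If $\Si_S$ is singular, their slope is the unique shortest solution $\bb$ of $\Si_S\bb=\Cov_S(\X,Y)$, and their assumption gives $\bc=\PP\bb$. By \eqref{eq:key}, $\Si_S\bc=\Si_S\bb$. Since $\|\bc\|\le\|\bb\|$, we again have $\bb=\bc$.
\end{remark}

\section{Influence functions for SWAR}\label{sec:if}

Throughout this section we assume \eqref{eq:model} and both conditions, and that $\X$ has mean $\m$ and invertible covariance matrix $\Si$. The slices partition the real line and $w_h=\Pr(Y\in S_h)$. So that its $K$ leading directions are identified, $\R$ is taken to have rank $K$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_K>0$ and orthonormal eigenvectors $\g_1,\dots,\g_K$. By Theorem \ref{thm:main}, $\PP=\sum_k\g_k\g_k^\top$. We write $\Q=\I-\PP$.

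Let $G$ be the distribution of $(Y,\X)$ and let $G_t=(1-t)G+t\Delta_{\bm{w}_0}$, where $\Delta_{\bm{w}_0}$ is the point mass at $\bm{w}_0=(y_0,\bm{x}_0)$. The influence function \citep[IF,][]{Hampel} of a functional is its right derivative along $G_t$ at $t=0$. As in \cite{SWAR}, the slice proportions are held fixed. We also make explicit the regularity of the slices that is needed.

\begin{assumption}\label{as:slices}
For small $t\ge0$, the slices $S_1(t),\dots,S_H(t)$ used at $G_t$ form a partition with $G_t$-probabilities $w_1,\dots,w_H$, and $y_0\in S_{h_0}(t)$ for a fixed index $h_0$. Also, $S_h(0)=S_h$ and $\Pr_G\{Y\in S_h(t)\,\triangle\,S_h\}\to0$ as $t\downarrow0$.
\end{assumption}

This holds for quantile slices if the distribution function of $Y$ is continuous and is strictly increasing near the cut points, and $y_0$ is not a cut point.

Let $a_h(t)$ and $\bb_h(t)$ be the OLS intercept and slope in the $h$th slice at $G_t$, and define
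\[
r_0(t)=y_0-a_{h_0}(t)-\bb_{h_0}(t)^\top\bm{x}_0,\qquad r_0=r_0(0),\qquad \bm{z}_0=\Q\Si^{-1}(\bm{x}_0-\m).
\]
The part of each slope that leaves $\Sb$ satisfies an exact identity, proved in Appendix \ref{ap:exact}.

\begin{lem}\label{lem:exact}
Under Assumption \ref{as:slices}, for small $t\ge 0$,
\[
\Q\bb_{h_0}(t)=\frac{t\,r_0(t)}{w_{h_0}-t}\,\bm{z}_0
\qquad\text{and}\qquad
\Q\bb_h(t)=\mathbf{0}\quad(h\neq h_0).
\]
\end{lem}

This identity makes it unnecessary to differentiate any slice moment or cut point. It leads to the formulas below, which are Theorems 2--4 of \cite{SWAR}.

\subsection{Influence function and asymptotic variance for one direction}

For $K=1$, let $\gamma_1$ be the leading unit eigenvector functional, signed to have positive inner product with $\g_1$.

\begin{thm}\label{thm:if}
If $K=1$ and Assumption \ref{as:slices} holds, then
\[
\IF(\gamma_1,\bm{w}_0;G)=\frac{r_0\,\bb_{h_0}^\top\g_1}{\lambda_1}\,\bm{z}_0 .
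\]
Moreover, $\bm{z}_0=\Q\Si_{S_h}^{-1}\{\bm{x}_0-\E(\X\mid Y\in S_h)\}$ for every $h$.
\end{thm}

As in \cite{SWAR}, the asymptotic variance (ASV) is computed as the second moment matrix of the influence function under $G$. Asymptotic normality is not addressed here.

\begin{thm}\label{thm:asv}
Let $K=1$ and $\E(Y^2)<\infty$, and let Assumption \ref{as:slices} hold for $G$-almost every $\bm{w}_0$. Then, with $e_h=Y-a_h(0)-\bb_h^\top\X$,
\[
\mathrm{ASV}(\gamma_1,G)=\frac{1}{\lambda_1^2}\sum_{h=1}^H w_h(\bb_h^\top\g_1)^2\,\E(e_h^2\mid Y\in S_h)\,\Q\Si^{-1}\Q .
\]
\end{thm}

The proofs are in Appendices \ref{ap:if} and \ref{ap:asv}, respectively.

\subsection{Influence function for the subspace}

Let $\R_t=\sum_h w_h\bb_h(t)\bb_h(t)^\top$ and let $\PP_t$ be the orthogonal projection onto the span of its $K$ leading eigenvectors. The measure of \cite{Ben} is
\[
\rho(G_t)=1-\frac1K\sum_{k=1}^K\|(\I-\PP_t)\g_k\| .
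\]

\begin{thm}\label{thm:rho}
Under Assumption \ref{as:slices},
\[
\IF(\rho,\bm{w}_0;G)=-\frac{|r_0|\,\|\bm{z}_0\|}{K}\sum_{k=1}^K\frac{|\bb_{h_0}^\top\g_k|}{\lambda_k}.
\]
\end{thm}

The proof, in Appendix \ref{ap:if}, allows ties among $\lambda_1,\dots,\lambda_K$.

\section{Discussion}\label{sec:discussion}

The proofs of \cite{SWAR} and \cite{KLV} determine the structure of $\Si_S$, carry it over to the inverse, and treat $\Cov_S(\X,Y)$ separately. The proof in Section \ref{sec:swar} needs none of these steps. The only property of $\Si_S$ that it uses is positive definiteness.

The closest argument is that of \cite{LiDuan}, from which we take the vector $\bc$ and the conditioning step. That argument goes on to introduce a risk, identify the OLS coefficients as its unique minimizer, and compare two risks by Jensen's inequality. Here those three steps are replaced by the single equality \eqref{eq:key}. Working with the normal equations is in the spirit of \cite{Ruud83,Ruud86}, but no restricted fit has to be constructed, because Condition \ref{LDC} supplies $\bc$. The convexity argument is itself short, so the saving over it is smaller than the saving over the matrix proofs. It also covers other convex losses, whereas \eqref{eq:key} is specific to least squares.

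\appendix

\section{Influence function derivations}

All expectations below are under $G$.

\subsection{Proof of Lemma \ref{lem:exact}}\label{ap:exact}

Put $\Z=\Q\Si^{-1}(\X-\m)$. We first show that
\begin{equation}\label{eq:moments}
\E(\Z\mid\U,\e)=\mathbf{0},\qquad \E(\Z\X^\top\mid\U,\e)=\Q .
\end{equation}
By independence, $\e$ can be dropped from the conditioning. We have $\E(\Z)=\mathbf{0}$ and $\E(\Z\X^\top)=\Q$, so $\E(\Z\U^\top)=\Q\B=\mathbf{0}$. By Condition \ref{LDC}, $\bm{v}=\E(\Z\mid\U)$ is affine in $\U$, and hence $\E\|\bm{v}\|^2=\E(\bm{v}^\top\Z)=0$. This gives the first equality. It follows that $\E(\Z\X^\top\mid\U)=\Q\Si^{-1}\Var(\X\mid\U)$. By Condition \ref{CCV} this matrix is non-random, so it equals its mean $\Q$.

By Assumption \ref{as:slices} and dominated convergence, the slice moments at $G_t$ converge to those at $G$. The OLS coefficients therefore exist for small $t$ and are continuous at $t=0$. By the normal equations, the residual in a slice is orthogonal there to every affine function of the predictors. Taking the affine function that defines $\Z$ gives
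\[
(1-t)\,\E\Big[I\{Y\in S_h(t)\}\,\Z\,\{Y-a_h(t)-\X^\top\bb_h(t)\}\Big]+t\,I(h=h_0)\,r_0(t)\,\bm{z}_0=\mathbf{0}.
\]
By \eqref{eq:moments}, the expectation equals $-\Pr_G\{Y\in S_h(t)\}\,\Q\bb_h(t)$. The lemma follows because $(1-t)\Pr_G\{Y\in S_h(t)\}=w_h-tI(h=h_0)$. \qed

\subsection{Proofs of Theorems \ref{thm:if} and \ref{thm:rho}}\label{ap:if}

We project the eigenvalue equation onto the complement of $\Sb$, a device familiar from \cite{DK}. Let $\phi$ be a continuous function with $\phi(x)=0$ for $x\le\lambda_K/4$ and $\phi(x)=1/x$ for $x\ge\lambda_K/2$, and apply it to symmetric matrices through their eigenvalues. Since $\R_t\to\R$, we have $\PP_t=\R_t\phi(\R_t)$ for small $t$, and
\[
\phi(\R_t)\to\phi(\R)=\sum_{k=1}^K\lambda_k^{-1}\g_k\g_k^\top .
\]
In particular $\PP_t\to\PP$. By Lemma \ref{lem:exact}, $t^{-1}\Q\R_t\to r_0\bm{z}_0\bb_{h_0}^\top$, so
\[
t^{-1}\Q\PP_t\to\M,\qquad\text{where }\M=r_0\bm{z}_0\bb_{h_0}^\top\phi(\R).
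\]
Because $\PP$ and $\PP_t$ are idempotent,
\[
(\I+\PP_t-\PP)(\PP_t-\PP)=\Q\PP_t+\PP_t\Q .
\]
The first factor tends to $\I$, and therefore $t^{-1}(\PP_t-\PP)\to\M+\M^\top$. As $\bm{z}_0^\top\g_k=0$, we have $\M^\top\g_k=\mathbf{0}$, and so
\begin{equation}\label{eq:expansion}
\PP_t\g_k=\g_k+t\,\frac{r_0\,\bb_{h_0}^\top\g_k}{\lambda_k}\,\bm{z}_0+o(t).
\end{equation}
Substitution in the definition of $\rho$ proves Theorem \ref{thm:rho}.

For $K=1$ we have $\gamma_1(G_t)=\PP_t\g_1/\|\PP_t\g_1\|$. By \eqref{eq:expansion} and $\bm{z}_0^\top\g_1=0$, the denominator is $1+o(t)$, which gives the influence function in Theorem \ref{thm:if}. Finally, averaging \eqref{eq:moments} over $\{Y\in S_h\}$ gives
\[
\Q\Si^{-1}\{\E(\X\mid Y\in S_h)-\m\}=\mathbf{0},\qquad \Q\Si^{-1}\Si_{S_h}=\Q .
\]
Thus $\Q\Si_{S_h}^{-1}=\Q\Si^{-1}$, and the second expression for $\bm{z}_0$ follows. \qed

\section{Proof of Theorem \ref{thm:asv}}\label{ap:asv}

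The slices are disjoint, so Theorem \ref{thm:if} gives
\[
\mathrm{ASV}(\gamma_1,G)=\frac{1}{\lambda_1^2}\sum_{h=1}^H(\bb_h^\top\g_1)^2\,\E\big[I(Y\in S_h)\,e_h^2\,\Z\Z^\top\big].
\]
By Lemma \ref{lem:slope}, $I(Y\in S_h)e_h^2$ is a function of $(\U,\e)$. By \eqref{eq:moments},
\[
\E(\Z\Z^\top\mid\U,\e)=\E\{\Z(\X-\m)^\top\mid\U,\e\}\,\Si^{-1}\Q=\Q\Si^{-1}\Q .
\]
Conditioning on $(\U,\e)$ in each term of the sum gives the result. \qed

\end{document}
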